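\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{asmp}{Assumption}
\newtheorem{defn}{Definition}
\newtheorem{rmk}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ab}{\mathrm{ab}}
\newcommand{\Wab}{W^{\ab}}
\newcommand{\lo}{\underline{\lambda}}
\newcommand{\hi}{\overline{\lambda}}
\newcommand{\eps}{\varepsilon}

\title{\bf Approximate Simulation of the Friedkin--Johnsen Model with Binary Observations:\\ Contraction-Free Abstractions and Their Size}
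\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many abstract models are needed to simulate, within an error $\delta$, the opinions and thresholded outputs of a Friedkin--Johnsen (FJ) model with $n$ agents whose stubbornness and initial opinions are unknown. Xing, Raghavan, Schaub, and Johansson constructed such a family assuming that the dynamics is a Euclidean contraction and that, at each time, all but $\delta n/2$ opinions keep a margin $\sqrt{2\delta}$ from the threshold. For a known or sufficiently well estimated influence matrix, we remove the contraction condition and allow any margin $\eta\in(0,1]$. The logarithm of the size of our family is $O(n\log d+\min\{n,d\}\log\log(1+M))$. Here $d$ is of order $1/(\delta\min\{\delta,\eta\})$, and $M$ bounds a time scale that is finite for every FJ model and at most the horizon, which may be infinite. For a known matrix and a finite horizon $T$, we also remove the margin condition, and reproduce the outputs exactly with log-size $O(n\log(2T/\delta))$. For threshold $1/2$, $n\ge8$, and small $\delta$ and $\eta$, both log-sizes are optimal up to constant factors on worst-case networks, among all families of deterministic systems. Without a margin, a finite family need not exist for the infinite horizon, even for contractions.
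\end{abstract}

\section{Introduction}
Opinions in a social network are usually recorded through coarse signals, such as a vote or a stance label. Such data rarely identify a model of opinion formation, but they can rule models out. One way to do so is to replace a continuum of candidate models by finitely many representatives, and to test each representative against the data. The reach of this method depends on which models can be represented, and its cost depends on how many representatives are needed.

\subsection{Related Work}
In the Friedkin--Johnsen (FJ) model~\cite{fj}, each agent combines the opinions of its neighbors with its own initial opinion. Methods for learning such models are surveyed in~\cite{ravazzi}. FJ opinions are interpreted through absorbed random walks in~\cite{gionis,ghaderi}, and resolvent bounds on the sensitivity of the steady state are given in~\cite{boudourides}.

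Approximate simulation is developed in~\cite{girard,tabuada}, and finite abstractions are commonly built under incremental stability~\cite{gpt}. Their size can be reduced by optimizing the grid~\cite{weber}. Lower bounds on the size for a given system, in terms of average distortion over a finite horizon, are derived in~\cite{dg} by rate-distortion theory.

The closest work is that of Xing, Raghavan, Schaub, and Johansson~\cite{xing}, who introduced the problem and the simulation relation studied here. Their Theorem~1 shows that rounding the stubbornness and the initial opinions to uniform grids gives a $\delta$-approximate simulation. It needs $\rho=\|(I-\Lambda)W\|<1$, where $\Lambda$ and $W$ are the stubbornness and influence matrices. It also needs most opinions to stay $\sqrt{2\delta}$ away from the threshold, and the relaxation of this assumption is left open there. The resulting grid has at least $(2(1-\rho)^{-2}\delta^{-2})^n$ points.

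Several of our tools come from other fields. Logarithmic grids are standard in quantized control~\cite{elia}. The coordinate-by-coordinate construction in Lemma~\ref{lem:box} adapts the decomposition of submodular functions by Gupta, Hardt, Roth, and Ullman~\cite{gupta}. Counting sign patterns of polynomials~\cite{warren,gj} is a standard method in learning theory, and has been used for thresholded linear systems~\cite{dasgupta}. One of our lower bounds reads binary digits from the sign of a sinusoid, as in the classical example of infinite VC dimension~\cite{vapnik}.

\subsection{Contribution}
We improve~\cite[Theorem~1]{xing} in three ways, by changing the abstraction.

First, we remove the contraction condition and allow any positive margin, provided that the influence matrix is known or estimated accurately enough (Theorem~\ref{thm:main}). The size of the abstraction depends on a time scale that every FJ model possesses. Under the hypotheses of~\cite{xing}, the logarithm of the number of abstract models drops from order
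\[
n\log\frac1\delta+n\log\frac{1}{1-\rho}
\qquad\text{to}\qquad
n\log\frac1\delta+\min\{n,\delta^{-2}\}\log\log\frac{2}{1-\rho}
\]
(Corollary~\ref{cor:contraction}). The cost of slow dynamics is thus doubly logarithmic, and for fixed $\delta$ it stops growing with the number of agents.

Second, for a known matrix and a finite horizon, we remove the margin condition as well (Theorem~\ref{thm:exact}). Verification over the abstraction is then exact (Proposition~\ref{prop:verify}).

Third, we prove that the logarithms of these sizes are optimal up to constant factors (Theorem~\ref{thm:lower}). The lower bounds concern worst-case networks with at least eight agents, threshold $1/2$, small error and margin, and families of deterministic systems. They also show that the margin condition cannot be dropped on an infinite horizon.

\subsection{Outline}
Section~\ref{sec:prelim} defines the model and the problem. Section~\ref{sec:main} contains the constructions and the lower bounds. Section~\ref{sec:examples} gives examples, and Section~\ref{sec:conclusion} lists open questions.

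\subsubsection*{Notation}
We write $\NN=\{0,1,\dots\}$ and $\cI=[0,1]$, and $\cS_n$ for the set of row-stochastic $n\times n$ matrices. The all-ones vector is $\one$. Without a subscript, $\|\cdot\|$ is the Euclidean or spectral norm. For binary vectors, $\|y-y'\|_{\mathrm H}=\|y-y'\|_1/n$. Inequalities and absolute values of vectors and matrices are entrywise, and $\log$ has base two.

\section{Preliminaries}\label{sec:prelim}
This section recalls the setting of~\cite{xing} and a probabilistic description of the dynamics.

\subsection{The Friedkin--Johnsen Model}
A \emph{configuration} $p=(u,\lambda)\in\cI^{2n}$ consists of initial opinions $u$ and stubbornness parameters $\lambda$. With $W\in\cS_n$ and $\Lambda=\operatorname{diag}(\lambda)$, the opinions follow
\begin{equation}\label{eq:fj}
x(t+1)=(I-\Lambda)Wx(t)+\Lambda u,\qquad x(0)=u,
\end{equation}
and remain in $\cI^n$. For a threshold $\gamma\in(0,1)$, the output $y_i(t)$ is $1$ if $x_i(t)\ge\gamma$, and $0$ otherwise. We denote this system by $\cT(p,W)$. Abstract models have the same form, with an estimate $\Wab\in\cS_n$ in place of $W$.

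\subsection{Approximate Simulation}
By a \emph{deterministic system} we mean any system with a single path, that is, one sequence of pairs $(x(t),y(t))\in\RR^n\times\{0,1\}^n$. The horizon $T$ is a positive integer or $\infty$, and $t$ always ranges over $\NN$.

\begin{defn}
For deterministic systems, $\cT_a\preceq_\delta^T\cT_b$ means that
\[
\|x^a(t)-x^b(t)\|\le\delta\sqrt n\quad\text{and}\quad\|y^a(t)-y^b(t)\|_{\mathrm H}\le\delta\qquad\text{for all }t\le T.
\]
A family \emph{$\delta$-simulates} a class of models if every model in the class is in this relation with some member of the family.
\end{defn}

For FJ models and $T=\infty$, this is the relation $\preceq_\delta$ of~\cite[Definition~2]{xing}. Indeed, a simulation relation must contain the pairs of states reached at equal times, and these pairs form one when the above inequalities hold.

\subsection{Stopped Random Walks}
Let $(X_r)_{r\in\NN}$ be a Markov chain with transition matrix $\Wab$. Let $(U_r)_{r\in\NN}$ be independent uniform variables on $[0,1)$, independent of the chain. We write $\PP_i$ when $X_0=i$, and $\PP$ when $X_0$ is uniform. Define
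\[
\tau_{j,\ell}=\inf\{r:X_r=j,\ U_r<\ell\},\qquad \tau_\lambda=\min_{j}\tau_{j,\lambda_j},\qquad A_\lambda=(I-\Lambda)\Wab .
\]
Thus the walk stops with probability $\lambda_j$ at each visit to $j$. Conditioning on the first step shows by induction that the opinions of $\cT(p,\Wab)$ satisfy
\begin{equation}\label{eq:walk}
x_i(t)=\EE_i\big[u_{X_{\min\{\tau_\lambda,t\}}}\big],\qquad\text{and that}\qquad \PP_i(\tau_\lambda\ge t)=(A_\lambda^t\one)_i .
\end{equation}
The \emph{survival function}
\[
s_\lambda(t)=\PP(\tau_\lambda\ge t)=\tfrac1n\one^\top A_\lambda^t\one
\]
is nonincreasing in $t$ and in $\lambda$. Its limit in $t$ is denoted by $s_\lambda(\infty)$.

\subsection{Specification and Problem Statement}
Given observations $\tilde y(t)$, we write $\cT\models\Phi^\kappa$ if $\|y(t)-\tilde y(t)\|_{\mathrm H}\le\kappa$ for all $t\le T$. The verification task is to decide whether a set $\Pi_*$ of configurations contains some $p$ with $\cT(p,W)\models\Phi^\kappa$. A finite simulating family reduces this task to finitely many tests, up to an error $\delta$ in $\kappa$.

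\medskip\noindent{\bf Problem.} Find conditions under which a class of FJ models is $\delta$-simulated by a finite family, and determine how small the family can be.

\section{Main Results}\label{sec:main}
We first construct an abstraction for models with a margin, and then one for models without a margin. Afterwards we prove the lower bounds and return to verification.

\subsection{Abstraction without Contraction}
The following assumption has parameters $\delta,\eta\in(0,1]$.

\begin{asmp}\label{asmp:margin}
At every $t\le T$, at most $\delta n/2$ agents of $\cT(p,W)$ satisfy $|x_i(t)-\gamma|<\eta$.
\end{asmp}

Assumption~2 of~\cite{xing} implies this with $\eta=\sqrt{2\delta}$ and $T=\infty$. The role of the contraction rate is taken by the following quantity.

\begin{defn}\label{def:scale}
Given $\Wab$, $T$, and a positive integer $d$, a positive integer $M$ is a \emph{time scale} of $\lambda$ if $s_\lambda(M)-s_\lambda(T)\le1/d$.
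\end{defn}

\begin{rmk}
If $T$ is finite, then $M=T$ is a time scale of all $\lambda\in\cI^n$ at once. If $T=\infty$, each $\lambda$ still has a time scale, because $s_\lambda(t)$ converges. The opinions need not converge. For instance, $\lambda=0$ has time scale $1$ on every network, including periodic ones.
\end{rmk}

For positive integers $d$ and $M$, put $L=\log(1+M)\ge1$ and
\[
\cU=\Big\{\frac{2k-1}{2d}:1\le k\le d\Big\},\qquad
\cL=\Big\{\frac{(1+1/d)^k-1}{M}:k\in\NN\Big\}\cap[0,1).
\]
Since $(1+1/d)^d\ge2$, we have $|\cL|\le1+dL$. Hence the grid $\cU^n\times\cL^n$ has at most $(2d^2L)^n$ points. The \emph{rounding} $p'=(u',\lambda')$ of $p$ moves each $u_i$ to a nearest point of $\cU$, and rounds each $\lambda_i$ down to $\cL$. The step that follows a point $\ell$ in the sequence defining $\cL$ has length $(\ell+1/M)/d$, so
\begin{equation}\label{eq:round}
|u_i-u_i'|\le\frac1{2d},\qquad 0\le\lambda_i-\lambda_i'\le\frac1d\Big(\lambda_i+\frac1M\Big).
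\end{equation}
The first lemma shows that the part of the rounding error proportional to $\lambda_i$ does not accumulate over time.

\begin{lem}\label{lem:round}
The opinions $\hat x(t)$ of $\cT(p,\Wab)$ and $x'(t)$ of $\cT(p',\Wab)$ satisfy
\begin{equation}\label{eq:entrywise}
|\hat x(t)-x'(t)|\le\frac{3}{2d}\one+\frac1{dM}\sum_{r<t}A_\lambda^r\one .
\end{equation}
If $M$ is a time scale of $\lambda$, then $\|\hat x(t)-x'(t)\|_1\le4n/d$ for all $t\le T$.
\end{lem}

\begin{proof}
Write $\tau=\tau_\lambda$ and $\tau'=\tau_{\lambda'}$, so that $\tau\le\tau'$. By~\eqref{eq:walk},
\[
|\hat x_i(t)-x_i'(t)|\le\frac1{2d}+\sum_{r<t}\PP_i(\tau=r<\tau').
\]
The event $\{\tau=r<\tau'\}$ equals $\{\tau\ge r,\ \lambda'_{X_r}\le U_r<\lambda_{X_r}\}$. Since $U_r$ is independent of the chain and of $U_0,\dots,U_{r-1}$, \eqref{eq:round} gives
\[
\PP_i(\tau=r<\tau')\le\frac1d\PP_i(\tau=r)+\frac1{dM}\PP_i(\tau\ge r).
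\]
Summing over $r<t$ proves~\eqref{eq:entrywise}. For the second claim, the terms with $r<M$ contribute at most $2/d$. Those with $M\le r<t$ contribute at most $\PP_i(M\le\tau<T)$, whose average over $i$ is at most $1/d$.
\end{proof}

The grid contains a factor $L$ for every agent. The next lemma is the main step in reducing the number of these factors to at most $d$.

\begin{lem}\label{lem:box}
The set $\cL^n$ is covered by at most $(endL)^d(3ed^2)^n$ boxes $[\lo,\hi]\subset\RR^n$, with $\lo,\hi\in\cL^n$, each of which satisfies
\begin{equation}\label{eq:box}
s_{\lo}(t)-s_{\hi}(t)\le3/d\qquad\text{for all }t\in\NN .
\end{equation}
\end{lem}

\begin{proof}
\emph{Reduction to finitely many times.} The function
\[
F(t)=\sum_{j=1}^n\sum_{\ell\in\cL\setminus\{0\}}\PP(\tau_{j,\ell}<t)
\]
is nondecreasing, with values in $[0,ndL]$. For $\lambda\in\cL^n$ and $g\le t$, a union bound gives
\begin{equation}\label{eq:F}
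s_\lambda(g)-s_\lambda(t)=\PP(g\le\tau_\lambda<t)\le F(t)-F(g).
\end{equation}
Set $g_0=0$, and let $g_{k+1}$ be the least $t$ with $F(t)>F(g_k)+1/d$, as long as one exists. These times form a set $\cG$ with $|\cG|-1\le nd^2L$. Call a box with corners in $\cL^n$ \emph{thin} if $s_{\lo}(g)-s_{\hi}(g)\le2/d$ for all $g\in\cG$. A thin box satisfies~\eqref{eq:box}: if $g$ is the last point of $\cG$ with $g\le t$, then $s_{\lo}(t)\le s_{\lo}(g)$, and $s_{\hi}(t)\ge s_{\hi}(g)-1/d$ by~\eqref{eq:F}.

\emph{A list of boxes.} Choose a partition of $\cG$ into at most $d$ runs of consecutive points, and a vector $k\in\NN^n$ with $\sum_jk_j\le2nd^2$. The numbers of choices are at most
\[
\sum_{i<d}\binom{|\cG|-1}{i}\le(endL)^d
\qquad\text{and}\qquad
\binom{n+2nd^2}{n}\le(3ed^2)^n .
\]
Let $\cC$ be the set of first and last points of the runs, and define
\[
\Psi(\mu)=\sum_{a\in\cC}\PP(\tau_\mu<a)\in[0,2d],\qquad\mu\in\cI^n.
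\]
For $j=1,\dots,n$ in turn, put
\[
\psi_j(\ell)=\Psi(\lo_1,\dots,\lo_{j-1},\ell,0,\dots,0)-\Psi(\lo_1,\dots,\lo_{j-1},0,0,\dots,0),
\]
and let $\lo_j$ and $\hi_j$ be the least and greatest $\ell\in\cL$ with $\lfloor nd\,\psi_j(\ell)\rfloor=k_j$. If these exist for every $j$ and the resulting box is thin, we add it to the list.

\emph{The list covers $\cL^n$.} Fix $\lambda\in\cL^n$. As $s_\lambda$ is monotone with values in $\cI$, we can choose the partition so that $s_\lambda$ varies by at most $1/d$ on each run. Choose $k_j=\lfloor nd\,\psi_j(\lambda_j)\rfloor$ successively. Then $\lo\le\lambda\le\hi$, and $k$ is admissible because
\[
\sum_jk_j\le nd\sum_j\psi_j(\lo_j)=nd\,\Psi(\lo)\le2nd^2 .
\]
For fixed $a\in\cC$, the events $E_j(\ell)=\{\tau_{j,\ell}<a\}$ increase with $\ell$, and
\[
\{\tau_{\hi}<a\}\setminus\{\tau_{\lo}<a\}\subseteq\bigcup_{j=1}^n\Big(E_j(\hi_j)\setminus\bigcup_{i\le j}E_i(\lo_i)\Big).
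\]
Summed over $a\in\cC$, the probability of the $j$-th event on the right is $\psi_j(\hi_j)-\psi_j(\lo_j)<1/(nd)$. Hence $\Psi(\hi)-\Psi(\lo)\le1/d$. If $g$ lies in a run with first point $a$ and last point $a'$, then
\begin{align*}
s_{\lo}(g)-s_{\hi}(g)
&\le[s_{\lo}(a)-s_\lambda(a)]+[s_\lambda(a)-s_\lambda(a')]+[s_\lambda(a')-s_{\hi}(a')]\\
&\le[\Psi(\lambda)-\Psi(\lo)]+1/d+[\Psi(\hi)-\Psi(\lambda)]\le2/d .
\end{align*}
So the box is thin and belongs to the list.
\end{proof}

A box controls the powers of $A_\lambda$. To control the opinions, we also record the location of an equilibrium.

\begin{lem}\label{lem:family}
There is a set $\Pi^{\ab}\subset\cI^{2n}$, depending only on $\Wab$, $d$, and $M$, with
\begin{equation}\label{eq:size}
|\Pi^{\ab}|\le(2d)^{6n}L^{\min\{n,d\}},
\end{equation}
which has the following property. For every $p'\in\cU^n\times\cL^n$ there is $p^{\ab}\in\Pi^{\ab}$ such that the opinions of $\cT(p',\Wab)$ and $\cT(p^{\ab},\Wab)$ satisfy $\|x'(t)-x^{\ab}(t)\|_1\le4n/d$ for all $t\in\NN$.
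\end{lem}

\begin{proof}
If $d>n$, take the whole grid. Suppose that $d\le n$. For any configuration $(u,\lambda)$, the affine map $z\mapsto A_\lambda z+\Lambda u$ sends $\cI^n$ into itself, so it has a fixed point in $\cI^n$. For every fixed point $z$, the opinions are
\begin{equation}\label{eq:equilibrium}
x(t)=z+A_\lambda^t(u-z).
\end{equation}
Divide $\cI^n$ into $(2d)^n$ closed cubes of side $1/(2d)$. Consider a triple consisting of $u\in\cU^n$, a cube, and a box from Lemma~\ref{lem:box}. If the box contains a vector $\mu$ such that $(u,\mu)$ has a fixed point in the cube, put one such $(u,\mu)$ into $\Pi^{\ab}$. Since $(end)^d=(en/d)^dd^{2d}\le e^nd^{2n}$, the number of triples is at most
\[
d^n(2d)^n(3ed^2)^n(endL)^d\le(6e^2d^6)^nL^d\le(2d)^{6n}L^d .
\]

Let $p'=(u,\lambda)$ be a grid point with fixed point $z\in\cI^n$. Take a cube containing $z$ and a box containing $\lambda$. Let $p^{\ab}=(u,\mu)$ be the representative of this triple, with fixed point $z^{\ab}$ in the cube. By~\eqref{eq:equilibrium},
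\[
x'(t)-x^{\ab}(t)=(I-A_\mu^t)(z-z^{\ab})+(A_\lambda^t-A_\mu^t)(u-z).
\]
The matrix $A_\mu^t$ is substochastic, so the entries of the first term are at most $1/d$ in absolute value. Both $A_\lambda^t$ and $A_\mu^t$ lie entrywise between $A_{\hi}^t$ and $A_{\lo}^t$, and $|u-z|\le\one$. Hence the second term has $1$-norm at most $n(s_{\lo}(t)-s_{\hi}(t))\le3n/d$.
\end{proof}

\begin{rmk}
Each representative can be found by one linear program. Since $u_i$ is a multiple of $1/(2d)$, there is a sign $\sigma_i$ with $\sigma_i(u_i-z_i)\ge0$ on the whole cube. The fixed-point equation reads $u_i-z_i=(1-\mu_i)(u-\Wab z)_i$. As $\hi_i<1$, it has a solution $\mu_i\in[\lo_i,\hi_i]$ exactly when
\[
(1-\hi_i)\,\sigma_i(u-\Wab z)_i\le\sigma_i(u_i-z_i)\le(1-\lo_i)\,\sigma_i(u-\Wab z)_i ,
\]
and these constraints are linear in $z$.
\end{rmk}

We can now state the main theorem.

\begin{thm}\label{thm:main}
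Let $\delta,\eta\in(0,1]$, $1\le T\le\infty$, and $\Wab\in\cS_n$. Let $M$ be a positive integer, set
\begin{equation}\label{eq:d}
d=\Big\lceil\frac{128}{\delta\min\{\delta,\eta\}}\Big\rceil,
\end{equation}
and let $\Pi^{\ab}$ be the set in Lemma~\ref{lem:family}, which has at most $(2d)^{6n}(\log(1+M))^{\min\{n,d\}}$ elements. Suppose that $\cT(p,W)$ satisfies Assumption~\ref{asmp:margin}, that $M$ is a time scale of $\lambda$, and that either $W=\Wab$ or
\begin{equation}\label{eq:W}
\|W-\Wab\|\sum_{0\le r<T}\big\|((I-\Lambda)W)^r\big\|\le\beta:=\min\{\delta,\eta\sqrt{\delta/2}\}.
\end{equation}
Then $\cT(p,W)\preceq_\delta^T\cT(p^{\ab},\Wab)$ for some $p^{\ab}\in\Pi^{\ab}$.
\end{thm}

\begin{proof}
Let $x$ and $\hat x$ be the opinions of $\cT(p,W)$ and $\cT(p,\Wab)$, and put $\Delta=x-\hat x$. We have $\Delta(0)=0$ and, since $(W-\Wab)\one=0$,
\[
\Delta(t+1)=(I-\Lambda)W\Delta(t)+(I-\Lambda)(W-\Wab)\big(\hat x(t)-\tfrac12\one\big).
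\]
As $\|\hat x(t)-\frac12\one\|\le\sqrt n/2$, it follows that
\begin{equation}\label{eq:Delta}
\|\Delta(t)\|\le\beta\sqrt n/2\qquad\text{for }t\le T.
\end{equation}
Lemmas~\ref{lem:round} and~\ref{lem:family} give $p^{\ab}$ such that $\Delta'=\hat x-x^{\ab}$ satisfies
\[
\|\Delta'(t)\|_1\le8n/d\le n\delta\min\{\delta,\eta\}/16\qquad\text{for }t\le T.
\]
Since $|\Delta'(t)|\le\one$, we get $\|\Delta'(t)\|\le\delta\sqrt n/4$. Thus $\|x(t)-x^{\ab}(t)\|\le\delta\sqrt n$.

For the outputs, fix $t\le T$. By~\eqref{eq:Delta}, at most $4\beta^2n/(9\eta^2)\le2\delta n/9$ agents have $|\Delta_i(t)|\ge3\eta/4$. At most $\delta n/4$ agents have $|\Delta_i'(t)|\ge\eta/4$, and at most $\delta n/2$ have $|x_i(t)-\gamma|<\eta$. These are fewer than $\delta n$ agents in total. Every other agent satisfies $|x_i(t)-x_i^{\ab}(t)|<\eta\le|x_i(t)-\gamma|$, so its two outputs agree.
\end{proof}

The next result specializes the construction to the setting of~\cite{xing}.

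\begin{cor}\label{cor:contraction}
Let $0<\delta\le1/2$, $0\le\rho<1$, $L_\rho=\log(2/(1-\rho))$, $d=\lceil128/\delta^2\rceil$, and $T=\infty$. Consider all models that satisfy Assumption~\ref{asmp:margin} with $\eta=\sqrt{2\delta}$ and
\[
\|(I-\Lambda)W\|\le\rho,\qquad\|W-\Wab\|\le(1-\rho)\delta .
\]
This class is $\delta$-simulated by a family of FJ models with matrix $\Wab$, of size at most
\begin{equation}\label{eq:corsize}
\min\Big\{(2d)^{7n}L_\rho^{\min\{n,d\}},\ \big(121L_\rho/\delta^2\big)^n\Big\}.
\end{equation}
\end{cor}

\begin{proof}
Here $\beta=\delta$, and~\eqref{eq:W} holds. Moreover $\|A_\lambda\|\le(1+\rho)/2$, so $s_\lambda(t)\le e^{-(1-\rho)t/2}$ and $M=\lceil2\ln d/(1-\rho)\rceil$ is a time scale. As $1+M\le2d/(1-\rho)$, we have $L\le L_\rho+\log d\le dL_\rho$. Theorem~\ref{thm:main} gives the first bound.

For the second, use the whole grid with parameters $d'=\lceil5/\delta\rceil$ and $M'=\lceil2/(1-\rho)\rceil$. By~\eqref{eq:entrywise}, $\|\hat x(t)-x'(t)\|\le5\sqrt n/(2d')\le\delta\sqrt n/2$. With~\eqref{eq:Delta}, this gives $\|x(t)-x'(t)\|\le\delta\sqrt n$. So at most $\delta n/2$ entries differ by $\sqrt{2\delta}$ or more, and by Assumption~\ref{asmp:margin} at most $\delta n$ outputs differ. The size bound follows from $d'\le5.5/\delta$ and $\log(1+M')\le2L_\rho$.
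\end{proof}

\begin{rmk}\label{rmk:compare}
For $\delta\le1/2$, the hypotheses of~\cite[Theorem~1]{xing} imply those of Corollary~\ref{cor:contraction} with $\rho=\|(I-\Lambda)W\|$. For $1/2<\delta\le1$ they cannot hold, because every opinion is within $\sqrt{2\delta}$ of $\gamma$. That theorem uses $d_x$ initial values and $d_\lambda+1$ stubbornness values per agent, and its conditions force $1/d_\lambda+1/(2d_x)\le(1-\rho)\delta$. By the arithmetic--geometric mean inequality, $d_xd_\lambda\ge2(1-\rho)^{-2}\delta^{-2}$. This is the count quoted in the introduction.
\end{rmk}

\subsection{Abstraction without a Margin}
If many opinions are near the threshold, close trajectories can have very different outputs. We then group configurations by their outputs directly. We use Warren's bound~\cite{warren} in the form given in~\cite{gj}: if $m\ge k$, then $m$ real polynomials of degree at most $D\ge1$ in $k$ variables realize at most $(8eDm/k)^k$ sign vectors in $\{-,0,+\}^m$.

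\begin{thm}\label{thm:exact}
Let $W\in\cS_n$, $1\le T<\infty$, and $\delta\in(0,1]$. Every set $\Pi_*\subseteq\cI^{2n}$ has a subset $\Pi_*^{\ab}$ with
\[
|\Pi_*^{\ab}|\le\big(8e(T+1)^2/\delta\big)^{2n}
\]
and the following property. For each $p\in\Pi_*$ there is $p^{\ab}\in\Pi_*^{\ab}$ such that $\cT(p,W)$ and $\cT(p^{\ab},W)$ satisfy $y(t)=y^{\ab}(t)$ and $\|x(t)-x^{\ab}(t)\|_\infty\le\delta$ for all $t\le T$.
\end{thm}

\begin{proof}
By~\eqref{eq:fj}, $x_i(t)$ is a polynomial of degree at most $t+1$ in the $2n$ entries of $p$. Consider the polynomials $x_i(t)-h$, for all $i$, all $t\le T$, and all levels $h\in(\gamma+\delta\mathbb Z)\cap\cI$. Their number lies between $2n$ and $2n(T+1)/\delta$. Select one point of $\Pi_*$ for each sign vector that occurs on $\Pi_*$. Warren's bound gives the stated size. Configurations with equal sign vectors have equal outputs, because $\gamma$ is a level. Their opinions differ by at most $\delta$, because otherwise a level would lie strictly between them.
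\end{proof}

\subsection{Lower Bounds}
The following bounds hold even if the abstract systems are not required to be FJ models.

\begin{thm}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $\gamma=1/2$, $n\ge8$, and $0<\delta,\eta\le10^{-5}$. In each case below there is a matrix $W=\Wab\in\cS_n$, depending on the parameters, such that the stated bound holds for every family of $N$ deterministic systems that $\delta$-simulates the stated class of models $\cT(p,W)$.
\begin{enumerate}
\item[(i)] Let $T=\infty$, let $M$ be a positive integer, and let $d$ be as in~\eqref{eq:d}. For the models that satisfy Assumption~\ref{asmp:margin} and have time scale $M$,
\[
\log N\ge c\big(n\log d+\min\{n,d\}\log L\big).
\]
\item[(ii)] Let $T=\infty$ and $0\le\rho<1$. For the models with $\|(I-\Lambda)W\|\le\rho$ whose opinions all stay farther than $\sqrt{2\delta}$ from $\gamma$,
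\[
\log N\ge c\big(n\log(1/\delta)+\min\{n,\delta^{-2}\}\log L_\rho\big).
\]
\item[(iii)] Let $1\le T\le\infty$. For the models with $\|(I-\Lambda)W\|\le1/2$,
\[
\log N\ge c\,n\log(T/\delta).
\]
In particular, no finite family exists when $T=\infty$.
\end{enumerate}
\end{thm}

Up to constant factors in $\log N$, these match Theorem~\ref{thm:main}, Corollary~\ref{cor:contraction}, and Theorem~\ref{thm:exact}, respectively.

\begin{proof}
We use the centered opinions $v=x-\frac12\one\in[-\frac12,\frac12]^n$, which also obey~\eqref{eq:fj}. Agents not used in a construction have a self-loop of weight $1$, stubbornness $1$, and $v_i=1/2$. Call two models \emph{separated} if, at some time, their opinions differ by more than $2\delta\sqrt n$ in norm, or more than $2\delta n$ of their outputs differ. One deterministic system cannot simulate two separated models. It suffices to obtain each summand of a bound on some network, since we may then take the network giving the largest summand. The notation $\Omega(\cdot)$ hides positive absolute constants.

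\emph{Step 1: initial opinions.} The constant models with $\lambda=\one$ and $u\in[0,1/4]^n$ belong to all three classes. A ball of radius $\delta\sqrt n$ has volume at most $(\sqrt{2\pi e}\,\delta)^n\le(5\delta)^n$. Hence $N\ge(20\delta)^{-n}$, and $\log N=\Omega(n\log(1/\delta))$.

\emph{Step 2: small margins.} Put $m=\lfloor n/2\rfloor-1$, $K=\lfloor1/(128\eta)\rfloor$, and $\omega=2^{-1/(mK)}$. Take $\lambda=0$, so every $M$ is a time scale. Agents $0,\dots,m-1$ form a cycle in which $j$ copies $j+1$ modulo $m$. For $k\in\{0,\dots,K-1\}^m$, set
\[
v_j(0)=-(1+\omega^{a_j})/4,\qquad a_j=j+m(k_j+\tfrac12).
\]
One further agent listens only to itself and has opinion $1/4$. Another starts at $1/2$, with weight $\omega$ on itself and $1-\omega$ on that agent, so its opinion is $(1+\omega^t)/4$. The remaining agents, at least $n/4$ of them, start at $1/2$ and average this last agent and agent $0$. At time $t+1$ their opinion is
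\[
(\omega^t-\omega^{a_j})/8,\qquad j=t\bmod m .
\]
Since $|t-a_j|\ge m/2$ and $a_j\le2mK$, its absolute value is at least $(1-\omega^{m/2})/32\ge1/(128K)\ge\eta$. All other opinions have absolute value at least $1/4$, so Assumption~\ref{asmp:margin} holds. If $k_j<k_j'$, the two models give all averaging agents different outputs at time $j+mk_j'+1$. Thus $N\ge K^m$ in case (i). With Step~1, this gives $\log N=\Omega(n\log d)$.

\emph{Step 3: time constants seen in the opinions.} A \emph{timer} with sign $\sigma=\pm1$ and constant $\theta\in\{100,100^2,\dots,100^J\}$ is a pair of agents with all four weights equal to $1/2$, stubbornness $(2/\theta,0)$, and initial opinions $\sigma(1/2,1/4)$. Both opinions keep absolute value at least $1/4$, and by~\eqref{eq:fj} their mean is
\[
\sigma\big(\tfrac12-\tfrac18f_\theta(t)\big),\qquad f_\theta(t)=(1-1/\theta)^t .
\]
The corresponding block of $(I-\Lambda)W$ has norm $\sqrt{(1+(1-2/\theta)^2)/2}\le1-1/(2\theta)$.

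Form $G=\lfloor n/(2b)\rfloor=\Omega(\min\{n,\delta^{-2}\})$ groups, each with $b=\lfloor200\delta^2n\rfloor+1$ identical timers of sign $+1$. Choose one constant per group. If $\theta<\theta'$, then $f_\theta(10\theta)\le e^{-10}$ and $f_{\theta'}(10\theta)\ge0.9$, so the means differ by more than $0.1$ at time $10\theta$. Two different choices therefore reach a squared distance above $0.02b>4\delta^2n$. Hence $N\ge J^G$, provided that these models lie in the class.

In case (ii), Step~1 suffices if $L_\rho<1/\delta$. Otherwise take $J=\lfloor(L_\rho-2)/7\rfloor\ge\sqrt{L_\rho}$. Then $2\theta\le1/(1-\rho)$ for all constants, so the models lie in the class. This proves (ii).

In case (i), Steps~1 and~2 suffice if $L<d^4$. Otherwise take $J=\lfloor(L-1)/14\rfloor$. Then $\lfloor J/d\rfloor\ge\sqrt L$, and all constants are at most $\sqrt M$. A walk that is in a timer by time $1$ survives until time $M$ with probability at most
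\begin{equation}\label{eq:survive}
(1-M^{-1/2})^{M-2}\le e^{-\sqrt M/2}\le1/d,
\end{equation}
where we used $M\ge L\ge d^4$. So $M$ is a time scale, and $\log N=\Omega(\min\{n,\delta^{-2}\}\log L)$.

\emph{Step 4: time constants seen in the outputs.} By~\eqref{eq:d}, case (i) follows once we show that $\log N=\Omega(\min\{n,(\delta\eta)^{-1}\}\log L)$ for $L\ge d^4$. If $\delta n<4$, then $n\le\delta^{-2}$ and Step~3 gives this. Otherwise keep the same $J$, set
\[
G=\lfloor1/(5\delta)\rfloor,\qquad b=\lfloor2\delta n\rfloor+1\le3\delta n,
\]
and let $k$ be the largest even integer not exceeding $\min\{\delta n,1/(1200\eta)\}$. Form $G$ groups, each with $k$ timers and $b$ further agents, called readers. This uses $G(2k+b)\le n$ agents. Since $Gk\le d$, we can give the timers pairwise disjoint blocks of $\lfloor J/d\rfloor$ consecutive exponents in $\{1,\dots,J\}$. Each timer chooses the exponent of its constant from its own block. Within a group, number the timers in increasing order of their blocks, and give timer $i$ the sign $(-1)^{i+1}$.

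Reader $r\in\{1,\dots,b\}$ has stubbornness $1/2$ and equal weights on the $2k$ timer agents of its group. Its initial opinion is $-\xi_r/(8k)$, where $\xi_r=\frac13+\frac r{3b}$, and this has absolute value at least $\eta$. If the constants in the group are $\theta_1<\dots<\theta_k$, then
\[
v_r(t+1)=\frac{S(t)-\xi_r}{16k},\qquad S(t)=\sum_{i=1}^k(-1)^if_{\theta_i}(t).
\]
Thus $|v_r(t+1)|<\eta$ requires $|S(t)-\xi_r|<1/75$. This holds for at most $0.08b+1\le\delta n/2$ readers of the group.

Call a timer \emph{active} at $t$ if $t/10<\theta<10t$. At most one timer in the network is active at any time. Consider a group with no active timer. Use $1-f_\theta(t)\le t/\theta$ for $\theta\ge10t$, and $f_\theta(t)\le\theta/t$ for $\theta\le t/10$. Summing two geometric series gives
\[
\Big|S(t)-\sum_{i:\theta_i>t}(-1)^i\Big|\le\frac{20}{99}<\frac14 .
\]
As $k$ is even, the sum on the left is $1$ if $|\{i:\theta_i>t\}|$ is odd, and $0$ otherwise. So at time $t+1$ all readers of this group output that parity, and none is within $\eta$ of the threshold. This proves Assumption~\ref{asmp:margin}. Also, $M$ is a time scale by~\eqref{eq:survive}.

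Suppose that two choices give some timer the constants $\theta<\theta'$. At $t=10\theta$ no timer is active in either model. The constants allowed by any other block lie all below $t$ or all above $t$. Hence the two parities in that group differ, and so do the outputs of its $b>2\delta n$ readers. Therefore $N\ge\lfloor J/d\rfloor^{Gk}\ge L^{Gk/2}$, with $Gk=\Omega(\min\{n,(\delta\eta)^{-1}\})$. This proves (i).

\emph{Step 5: oscillation about the threshold.} For $\phi\in[3\pi/4,\pi]$, let $\chi=-2\cos\phi\in[\sqrt2,2]$ and
\[
W_0=\frac12\begin{bmatrix}0&1&0&1\\1&0&1&0\\1&0&0&1\\0&0&0&2\end{bmatrix},\qquad
(\alpha_1,\alpha_2,\alpha_3)=\frac1{12}\Big(1,\ \chi^2-1,\ \frac{\chi}{\chi^2-1}\Big).
\]
Take $\lambda=(1-2\alpha_1,1-2\alpha_2,1-2\alpha_3,1)$ and $A=(I-\Lambda)W_0$. The Frobenius norm of $A$ is at most $\sqrt{28}/12<1/2$. The number $\zeta=e^{\mathrm i\phi}/12$ satisfies
\[
\zeta^3-\alpha_1\alpha_2(\zeta+\alpha_3)=\Big(\zeta-\frac\chi{12}\Big)\Big(\zeta^2+\frac{\chi\zeta}{12}+\frac1{144}\Big)=0 .
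\]
It follows that $q=(1,\zeta/\alpha_1,\alpha_3/\zeta,0)^\top$ satisfies $Aq=\zeta q$. Let $w=\operatorname{Im}q$. The system $(I-\Lambda)(I-W_0)z=\Lambda w$ has a solution, since its last equation is trivial and the leading $3\times3$ block of $I-W_0$ has determinant $5/8$. By adding a multiple of $\one$, we may assume that $z_1=0$. For small $\eps>0$, the initial state $v(0)=\eps(z+w)$ is admissible, and $\eps z$ is a fixed point of the resulting model. As in~\eqref{eq:equilibrium},
\[
v_1(t)=\eps(A^tw)_1=\eps\,12^{-t}\sin(t\phi).
\]

Let $K\ge3$ be an integer with $2^K\le T$. Given bits $\nu_3,\dots,\nu_K$, let $\phi/(2\pi)$ have the binary expansion $0.011\nu_3\dots\nu_K1$. Then $y_1(2^j)=1-\nu_j$ for $3\le j\le K$. With $m=\lfloor n/4\rfloor$ disjoint copies of $W_0$, the first agents of the copies thus produce all $2^{m(K-2)}$ binary arrays at these times. A simulating system may differ in at most $\delta n\le m/10$ of the $m$ bits at each time, and a Hamming ball of radius $m/10$ has at most $2^{m/2}$ points. Hence $\log N\ge m(K-2)/2$. Together with Step~1, which also covers $T<8$, this proves (iii) for finite $T$. For $T=\infty$, let $K$ grow, noting that the network does not depend on $K$.
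\end{proof}

\subsection{Verification}
As in~\cite[Proposition~2]{xing}, the simulation results transfer the verification task to a finite set.

\begin{prop}\label{prop:verify}
Fix $W\in\cS_n$, $\Pi_*\subseteq\cI^{2n}$, and $\kappa\ge0$. Call $\Pi_*$ compatible if $\cT(p,W)\models\Phi^\kappa$ for some $p\in\Pi_*$.
\begin{enumerate}
\item[(i)] Suppose that every $p\in\Pi_*$ satisfies the hypotheses of Theorem~\ref{thm:main} with the same parameters, and consider the abstract models assigned there to the points of $\Pi_*$. If none satisfies $\Phi^{\kappa+\delta}$, then $\Pi_*$ is not compatible. If $\kappa\ge\delta$ and one satisfies $\Phi^{\kappa-\delta}$, then $\Pi_*$ is compatible.
\item[(ii)] If $T$ is finite, then $\Pi_*$ is compatible if and only if the finite set $\Pi_*^{\ab}$ of Theorem~\ref{thm:exact} is compatible.
\end{enumerate}
\end{prop}

\begin{proof}
Part (i) follows from Theorem~\ref{thm:main} and the triangle inequality for $\|\cdot\|_{\mathrm H}$. For (ii), the two sets generate the same output sequences up to time $T$.
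\end{proof}

\section{Examples}\label{sec:examples}
We illustrate the hypotheses and the bounds with three calculations, all with $\gamma=1/2$.

First, let $n\ge4$ be even, and let every agent listen only to agent $1$. Take $\Wab=W$, $\lambda_i=1/2$, and $u_i=i/n$. The opinions are constant from time $1$ on, yet $\|(I-\Lambda)W\|=\sqrt n/2\ge1$. Moreover, for every $\delta\le1$, more than $\delta n/2$ initial opinions lie within $\sqrt{2\delta}$ of $\gamma$. So both the contraction condition and the margin condition of~\cite{xing} fail. On the other hand, distinct agents always differ by at least $1/(2n)$. Hence Assumption~\ref{asmp:margin} holds with $\eta=\delta/16$ whenever $\delta n\ge4$. Since $s_\lambda(t)=2^{-t}$, Theorem~\ref{thm:main} then applies with $T=\infty$ and $M=\lceil\log d\rceil$.

Next, let $\delta=10^{-2}$ and $\rho=1-10^{-6}$. By Remark~\ref{rmk:compare}, the conditions of~\cite{xing} require at least $2\cdot10^{16}$ pairs $(u_i,\lambda_i)$ per agent. The second bound in~\eqref{eq:corsize} gives fewer than $2.6\cdot10^7$. The first bound has a larger power of $1/\delta$ and wins only when $L_\rho$ is very large. It determines the optimal order, whereas the plain logarithmic grid has the better bound for moderate parameters.

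Finally, the tolerance on $W$ in Corollary~\ref{cor:contraction} cannot be enlarged by more than a constant factor. Let $n$ be even, $1/2\le\rho<1$, $\delta\le1/32$, and $\Wab=I$, so that every abstract FJ model is constant in time. Pair the agents, with weight $\eps/2$ on the partner and $1-\eps/2$ on oneself, so that $\|W-\Wab\|=\eps$. Give each pair the initial opinions $(1/4,0)$, and take $\lambda=(1-\rho)\one$. In the limit, each opinion has moved by $\rho\eps/(8(1-\rho+\rho\eps))$. Simulation by a constant model forces this to be at most $2\delta$, which implies $\eps\le64(1-\rho)\delta$.

\section{Conclusion}\label{sec:conclusion}
For a known or accurately estimated influence matrix, FJ models with a positive margin and a bounded time scale admit a finite abstraction without any contraction condition. For a known matrix and a finite horizon, the margin is not needed either. In the range of Theorem~\ref{thm:lower}, the logarithms of both sizes are worst-case optimal up to constant factors among families of deterministic systems. It remains open to find the best constants in the exponents, and the optimal size when the horizon is short and the margin is positive but much smaller than $\delta$.

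\begin{thebibliography}{99}
\bibitem{fj} N.~E. Friedkin and E.~C. Johnsen, ``Social influence and opinions,'' \emph{Journal of Mathematical Sociology}, vol.~15, 1990.
\bibitem{ravazzi} C.~Ravazzi, F.~Dabbene, C.~Lagoa, and A.~V. Proskurnikov, ``Learning hidden influences in large-scale dynamical social networks: A data-driven sparsity-based approach,'' arXiv:2007.06713, 2020.
\bibitem{gionis} A.~Gionis, E.~Terzi, and P.~Tsaparas, ``Opinion maximization in social networks,'' in \emph{SIAM International Conference on Data Mining}, 2013.
\bibitem{ghaderi} J.~Ghaderi and R.~Srikant, ``Opinion dynamics in social networks with stubborn agents: Equilibrium and convergence rate,'' \emph{Automatica}, vol.~50, 2014.
\bibitem{boudourides} M.~Boudourides, ``Boundary-value Friedkin--Johnsen dynamics and influence-based centralities on networks,'' arXiv:2602.08704, 2026.
\bibitem{girard} A.~Girard and G.~J. Pappas, ``Approximation metrics for discrete and continuous systems,'' \emph{IEEE Transactions on Automatic Control}, vol.~52, 2007.
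\bibitem{tabuada} P.~Tabuada, \emph{Verification and Control of Hybrid Systems: A Symbolic Approach}. Springer, 2009.
\bibitem{gpt} A.~Girard, G.~Pola, and P.~Tabuada, ``Approximately bisimilar symbolic models for incrementally stable switched systems,'' \emph{IEEE Transactions on Automatic Control}, vol.~55, 2010.
\bibitem{weber} A.~Weber, M.~Rungger, and G.~Reissig, ``Optimized state space grids for abstractions,'' arXiv:1711.01637, 2017.
\bibitem{dg} G.~Delimpaltadakis and G.~Gleizer, ``An information theory of finite abstractions and their fundamental scalability limits,'' arXiv:2512.03977, 2025.
\bibitem{xing} Y.~Xing, A.~Raghavan, M.~T. Schaub, and K.~H. Johansson, ``Approximate simulation-based verification of compatibility of the Friedkin--Johnsen model with binary observations,'' arXiv:2604.05196, 2026.
\bibitem{elia} N.~Elia and S.~K. Mitter, ``Stabilization of linear systems with limited information,'' \emph{IEEE Transactions on Automatic Control}, vol.~46, 2001.
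\bibitem{gupta} A.~Gupta, M.~Hardt, A.~Roth, and J.~Ullman, ``Privately releasing conjunctions and the statistical query barrier,'' in \emph{ACM Symposium on Theory of Computing}, 2011. arXiv:1011.1296.
\bibitem{warren} H.~E. Warren, ``Lower bounds for approximation by nonlinear manifolds,'' \emph{Transactions of the American Mathematical Society}, vol.~133, 1968.
\bibitem{gj} P.~W. Goldberg and M.~R. Jerrum, ``Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers,'' \emph{Machine Learning}, vol.~18, 1995.
\bibitem{dasgupta} B.~DasGupta and E.~D. Sontag, ``Sample complexity for learning recurrent perceptron mappings,'' \emph{IEEE Transactions on Information Theory}, vol.~42, 1996.
\bibitem{vapnik} V.~N. Vapnik, \emph{The Nature of Statistical Learning Theory}. Springer, 1995.
\end{thebibliography}

\end{document}
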